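# Variable Importance in Polynomial Treatment Effects with Gaussian Covariates: Minimax Limits under Confounding and a Dichotomy at Balanced Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as PermuCATE aim to measure how much a covariate modifies a treatment effect when data are scarce. We study how far they can be improved. In our model, the $d$ covariates are Gaussian with known law and the noise is standard Gaussian. Both response functions are dense polynomials of fixed degree $q$ and bounded norm. The propensity score is known only to lie within $\kappa$ of a reference with values in $[1/4,3/4]$.

For $\kappa=0$, the minimax error for the total Sobol index has order $\min\{1,n^{-1/2}+d^{(q-1)/2}/n\}$, and a rescaled PermuCATE attains it. For fixed $\kappa>0$ and $\gamma>0$, no method is more accurate than an inverse power of $\log d$ while $n\le d^{q-\gamma}$.

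Between these extremes we determine the minimax exponent, apart from one boundary point, for $q\le2$, for $q=3$ with a constant reference, and for every $q$ when $n\ge d^{q-1}$. In the cubic model, the exponent depends on whether the reference is exactly $1/2$. At $n=d^{5/3}$ and $\kappa=d^{-1/12}$, the best possible error is $\kappa^{2+o(1)}$ around $1/2$, and $\kappa^{1+o(1)}$ around any other fixed constant.

## 1. Introduction

A clinical study rarely has enough subjects to learn a nonlinear Conditional Average Treatment Effect (CATE). It may still have enough to show that a particular biomarker matters. Paillard et al. (2025) proposed PermuCATE for this purpose. It resamples one covariate given the others and records the increase in a pseudo-outcome risk. They argue that it is less exposed to CATE estimation error than Leave-One-Covariate-Out (LOCO) refitting, and illustrate this with linear and cubic responses on Gaussian covariates.

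Their analysis uses pseudo-outcomes built from the true nuisance functions, and it compares two particular estimators. This leaves two questions. How much could any other method gain? And how much of the gain survives when the treatment assignment mechanism is only approximately known?

**Contributions.** We study dense polynomial responses of degree $q$, Gaussian noise and a known Gaussian covariate law. The last assumption grants every method an exact conditional sampler.

- With a known propensity score, we show that a rescaled PermuCATE is minimax optimal up to constants. About $d^{(q-1)/2}$ subjects are necessary and sufficient, although the CATE has about $d^q$ coefficients.
- We prove a lower bound for every order of bias correction. With any fixed uncertainty about the propensity score, polynomial accuracy requires $d^{q-o(1)}$ subjects.
- We determine the minimax exponent for cubic responses around every constant allocation $p\in[1/4,3/4]$, apart from one boundary point. The usual higher-order corrections are optimal for $p\ne1/2$. For $p=1/2$, an estimator whose main component ignores the treatment labels can do polynomially better.

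Proofs are collected in the appendix.

## 2. Related Work and Setting

### 2.1. Related Work

Hines et al. (2022) developed inference for CATE importance under nuisance convergence conditions. Reyero Lobo et al. (2025) proved an efficiency result for conditional permutation in prediction problems, assuming $o(n^{-1/4})$ nuisance errors. Our main interest is in samples too small to learn the responses.

The closest earlier result is by Kong and Valiant (2018). In linear regression with known covariance, explained variance can be estimated from about $\sqrt d$ observations (Dicker, 2014). Kong and Valiant show that, with an unknown well-conditioned covariance, accuracy $\epsilon$ costs about $d^{1-1/\log(1/\epsilon)}$ observations. Their lower bound varies the covariance of a Gaussian feature vector. Here the covariate law is fixed, the polynomial features are non-Gaussian for $q\ge2$, and only treatment assignment can conceal the signal. Our series estimator is a version of their construction and of the higher-order influence functions of Robins et al. (2008).

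Celentano and Wainwright (2023) and Chen et al. (2024) estimate mean functionals without consistent nuisance fits, using a generalized linear propensity model. Other optimality results concern Hölder classes (Kennedy et al., 2024) or black-box learners (Balakrishnan et al., 2023; Gu, 2026). We know of no earlier matching lower bounds for polynomial CATE importance under confounding, or of an earlier dichotomy at $p=1/2$.

Our proofs borrow two further ideas: contraction of information along a path (Evans et al., 2000), and simulation of an analytic function from noisy observations of its argument (Keane and O'Brien, 1994).

### 2.2. Problem setting

We observe $n$ independent copies of $(X,A,Y)$, where
$$X\sim N(0,\Sigma),\qquad A\mid X\sim\mathrm{Bernoulli}(\pi(X)),\qquad Y=\mu_A(X)+N(0,1).$$
The noise is independent of $(X,A)$, and $\Sigma$ is known and nonsingular. The CATE is $\tau=\mu_1-\mu_0$. The target is the total Sobol index
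$$\Psi=\mathbb E[\operatorname{Var}(\tau(X)\mid X^{-j})].$$

**Assumption 2.1.** The responses $\mu_0,\mu_1$ are polynomials of degree at most $q\ge1$, with $\mathbb E\mu_a(X)^2\le4$. A reference $\hat\pi$ with values in $[1/4,3/4]$ is given, and $\|\pi-\hat\pi\|_\infty\le\kappa\le1/8$.

The reference may be an intended allocation probability or an external fit. Nothing else is assumed about $\pi$. Over this model, define the minimax error
$$\mathcal R=\inf_{\hat\Psi}\sup\mathbb E|\hat\Psi-\Psi|.$$

**Coordinates.** Let $z\in\mathbb R^{d-1}$ be the whitened $X^{-j}$, and let $x$ be the standardized residual of $X^j$. Then $(x,z)$ is standard Gaussian.

Let $\phi$ be the orthonormal Hermite basis of degree at most $q$. It has $N\asymp d^q$ elements. Let $P$ project onto the $D\asymp d^{q-1}$ elements that involve $x$. If $\mu_a=\beta_a^\top\phi$, then $\Psi=|P(\beta_1-\beta_0)|^2$.

We use the two rates
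$$\varepsilon_n=\frac1{\sqrt n}+\frac{d^{(q-1)/2}}n,\qquad \rho_m=\frac1{\sqrt n}\Big(\frac{d^q}n\Big)^{m/2}.$$

## 3. Corrected PermuCATE and its limits

Put $W_1=A/\hat\pi(X)$ and $W_0=(1-A)/(1-\hat\pi(X))$.

> **Algorithm 1: Correction of order $k$**
>
> 1. Split the sample into two halves. Split each half into blocks $0,\dots,k$ of size $n'=\lfloor n/(2k+2)\rfloor$.
> 2. In each half and for $a=0,1$, let $u_{a,0}$ be the mean of $W_aY\phi$ over block $0$.
> 3. For $r=1,\dots,k$, let $u_{a,r}$ be the mean of $(1-W_a)\phi\phi^\top u_{a,r-1}$ over block $r$.
> 4. Set $w_r=u_{1,r}-u_{0,r}$ in the first half, and define $w'_r$ likewise in the second.
> 5. Return $\hat\Psi_k=\sum_{r+r'\le k}w_r^\top Pw'_{r'}$.

To relate this to PermuCATE, take $k=0$, the pseudo-outcome $\varphi=(W_1-W_0)Y$, and the learner $f=\phi^\top Pw_0$. Evaluate PermuCATE on $\lambda f$, averaging exactly over the conditional sampler, and divide the score by $\lambda$. Since $\mathbb E[f\mid z]=0$, the result is
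$$\hat\Psi_0+\frac\lambda2\,\mathbb P_{\rm test}\big[\mathbb E(f^2\mid z)-f^2\big].\tag{1}$$
With $\lambda=\min\{1,\sqrt{n/D}\}$, we call this *rescaled PermuCATE*. Any estimate may be truncated to $[0,16]$, which contains $\Psi$.

**Properties.** All statements below are under Assumption 2.1.

**Proposition 3.1 (Upper bounds).** With $C$ depending only on $q$:

(a) If $n\ge2k+2$, then
$$\mathbb E|\hat\Psi_k-\Psi|\le C(k+1)^4\Big\{(4\kappa)^{k+1}+\varepsilon_n\big(1+C(k+1)d^q/n\big)^{k/2}\Big\}.$$
Rescaled PermuCATE has error at most $C(\kappa+\varepsilon_n)$.

(b) If $\kappa=0$, thresholding $\hat\Psi_0$ gives a level-$0.05$ test of $\Psi=0$. Its power is at least $0.95$ whenever $\Psi\ge Cd^{(q-1)/2}/n$.

(c) If $q=3$, $\hat\pi\equiv1/2$ and $d\le n\le d^3$, then $\mathcal R\le C(\kappa^2+d^{3/2}/n)$.

Proof in Appendix A.2.

**Proposition 3.2 (Lower bounds at every order).** Fix $m\ge1$ and put
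$$\ell_m=(\log d)^{-(q+6)m}\min\{\kappa^m,\rho_m\}.$$
There are $c>0$ and $d_0$, depending only on $q,m$, such that for all $d\ge d_0$ and all $n,\kappa,\hat\pi$,
$$\mathcal R\ge c\max\{\min(1,\varepsilon_n),\ \ell_m\}.$$
Moreover, every level-$0.05$ test of $\Psi=0$ has power at most $1/2$ at some law with
$$\Psi\ge c\max\{\min(1,d^{(q-1)/2}/n),\ \ell_m^2\}.$$

Proof in Appendix A.4.

For $\kappa=0$, these propositions match up to constants. For fixed $\kappa>0$ and $n\le d^{q-\gamma}$, take $m\ge q/\gamma$. Then $\rho_m\ge1$, so both estimation and testing are limited to an inverse power of $\log d$.

When $n<d^{q-1}$, the stochastic terms in the two propositions differ by a factor of order $\sqrt{d^{q-1}/n}$. Part (c) removes this factor at first order for balanced cubic models. The next result shows that it cannot be removed around any other constant.

**Proposition 3.3 (Unbalanced allocation).** Fix $\epsilon>0$ and $p\in[1/4,3/4]\setminus\{1/2\}$. Suppose $\hat\pi\equiv p$ and $n\le d^{q-1-\epsilon}$. For large $d$,
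$$\mathcal R\ge c(\log d)^{-(2q+51)}\min\Big\{\kappa,\ \sqrt{d^{2q-1}/n^3}\Big\}.$$
The constant and the threshold on $d$ depend only on $q,p,\epsilon$.

Proof in Appendix A.5.

To combine these bounds, let $n=d^{\alpha+o(1)}$ and $\kappa=d^{-\beta+o(1)}$. Define
$$a_m=\frac{\alpha-m(q-\alpha)}2,\qquad a'_m=a_m-\frac{(q-1-\alpha)_+}2,$$
$$E^-=\inf_{m\ge0}\max(m\beta,a'_m),\qquad E^+=\min\Big\{(a'_0)_+,\ \inf_{m\ge1}\max(m\beta,a_m)\Big\}.$$

**Theorem 3.4 (Minimax exponents).** Let $\alpha>0$, $0\le\beta<\infty$ and $(\alpha,\beta)\ne(q,0)$.

(i) For every sequence of references,
$$d^{-E^+-o(1)}\le\mathcal R\le d^{-E^-+o(1)}.$$
The exponents coincide if $\alpha\ge q-1$, if $\beta\ge\alpha-q/2$, or if $\beta=0$. In particular, they always coincide for $q\le2$.

(ii) If $q=3$ and $\hat\pi\equiv p$ for a fixed $p\in[1/4,3/4]$, then
$$\mathcal R=\begin{cases}d^{-E^++o(1)},&p=1/2,\\ d^{-E^-+o(1)},&p\ne1/2.\end{cases}$$

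Proof in Appendix A.6.

**Remark 3.5.** The special role of $1/2$ comes from the identity
$$\operatorname{Var}(Y\mid X)=1+\pi(1-\pi)\tau^2.$$
The factor $\pi(1-\pi)$ is stationary only at $1/2$. There, the pooled outcomes carry information about $\tau^2$ that is insensitive to first-order confounding. Proposition 3.3 rules out any equally good substitute at other allocations.

## 4. Examples

The table evaluates the results for cubic responses. Errors are given up to factors $d^{o(1)}$.

| $n$ | $\kappa$ | Reference | Minimax error |
|---|---|---|---|
| $d^{5/3}$ | $0$ | any | $d^{-2/3}$ |
| $d^{5/3}$ | $d^{-1/12}$ | $1/2$ | $d^{-1/6}=\kappa^2$ |
| $d^{5/3}$ | $d^{-1/12}$ | $2/3$ | $d^{-1/12}=\kappa$ |
| $d^{5/2}$ | $d^{-1/5}$ | any | $d^{-3/5}=\kappa^3$ |
| $d^\alpha$, $\alpha<3$ | fixed, positive | any | $1$ |
| $d^\alpha$, $\alpha>3$ | fixed, positive | any | $n^{-1/2}$ |

In the third row, no method improves on the exponent of rescaled PermuCATE. In the fourth, two corrections are optimal. The last two rows show a jump in the exponent when the sample size passes the number of coefficients.

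## 5. Discussion

In this model, importance can be measured long before the CATE can be learned, but an exact conditional sampler is not enough to achieve this. The treatment assignment mechanism must also be known accurately. How accurately depends on the sample size and, for cubic effects, on the allocation ratio.

**Limitations and future work.** The responses are dense, and the propensity score has no parametric form. The simulations of Paillard et al. have sparse responses and logistic propensities, which a method could exploit. Our upper bounds need the covariate law to be known.

A gap remains for $q\ge4$, and for $q=3$ with a nonconstant reference, when $q/2<\alpha<q-1$ and $0<\beta<\alpha-q/2$. It is at most a factor $d^{(q-1-\alpha)/2+o(1)}$. We do not determine logarithmic factors, the point $(\alpha,\beta)=(q,0)$, or the general testing exponent under confounding.

## Impact Statement

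These are worst-case limits. They caution against carrying sample-size calculations for effect modifiers from randomized trials over to observational studies.

## A. Supplementary Materials

### A.1. Notations

Write $L=\log d$, and let $\gamma_S$ be the density of $N(0,S)$. A quantity is *negligible* if it is smaller than every inverse power of $d$. In the lower bounds, $d$ is large and constants may depend on $q,m,p,\epsilon$.

We use the following standard facts.

**(F1) Hypercontractivity.** A degree-$r$ polynomial in Gaussian variables satisfies $\|f\|_s\le(s-1)^{r/2}\|f\|_2$ for $s\ge2$.

**(F2) Matrix sums** (Tropp, 2016). Independent positive semidefinite $r\times r$ matrices satisfy
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le2\Big\|\sum_i\mathbb EZ_i\Big\|+C\log(2r)\,\mathbb E\max_i\|Z_i\|.$$

**(F3) Transport** (Prékopa, 1973; Bobkov and Ledoux, 2000). Suppose a law has density $e^{-V}$ on a convex set, with $V(h)-|h|^2/(2v)$ convex. Then every marginal $\nu$ satisfies $\mathcal W_2^2(\nu',\nu)\le2v\,\mathrm{KL}(\nu'\|\nu)$ for all $\nu'$.

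**(F4) Gaussian concentration.** An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\log\mathbb Ee^F\le\mathbb EF+\ell^2/2$.

**(F5) Two priors.** Suppose two priors put mass $1-o(1)$ on two subsets of the model whose values of $\Psi$ are at least $\Delta$ apart. Suppose the resulting sample laws are within total variation $1/4$. Then $\mathcal R\ge c\Delta$. If $\Psi=0$ on the first subset, every level-$0.05$ test has power at most $1/2$ somewhere on the second.

### A.2. Proof of Proposition 3.1

**Part (a).** Put $\Delta_a=\mathbb E[(1-W_a)\phi\phi^\top]$. Since $|\mathbb E[1-W_a\mid X]|\le4\kappa$, we have $\|\Delta_a\|\le4\kappa\le1/2$. Also,
$$b_a:=\mathbb E[W_aY\phi]=(I-\Delta_a)\beta_a,\qquad |b_a|\le3.$$
The blocks are independent, so $\mathbb Eu_{a,r}=\Delta_a^rb_a$. Hence $\sum_{r\ge0}\mathbb Ew_r=\beta_1-\beta_0$ and $|\mathbb Ew_r|\le6(4\kappa)^r$. The bias of $\hat\Psi_k$ is therefore at most
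$$36\sum_{r>k}(r+1)(4\kappa)^r\le C(k+1)(4\kappa)^{k+1}.$$

Let $v_r=\max_a\|\operatorname{Cov}(u_{a,r})\|$. By (F1), $v_0\le C/n'$ and $\mathbb E[(u^\top\phi)^2(w^\top\phi)^2]\le9^q|u|^2|w|^2$. Conditioning on $u_{a,r-1}$ gives
$$v_r\le v_{r-1}/4+C(1+Nv_{r-1})/n'.$$
Thus $v_r\le C(k+1)^2\Gamma^r/n$ for $r\le k$, where $\Gamma=1+C(k+1)d^q/n$.

For independent vectors $u,u'$ with covariance norms at most $v,v'$, and a symmetric matrix $J$,
$$\operatorname{Var}(u^\top Ju')\le v|J\mathbb Eu'|^2+v'|J\mathbb Eu|^2+vv'\|J\|_F^2.\tag{2}$$
With $J=P$, each summand of $\hat\Psi_k$ has standard deviation at most $C(k+1)^2\Gamma^{k/2}\varepsilon_n$. There are at most $(k+1)^2$ summands, which proves the bound.

The last term of (1) is centered given $f$. By (F1), its expected absolute value is at most
$$C\lambda n^{-1/2}\,\mathbb E\|f\|_2^2\le C\lambda n^{-1/2}(1+D/n)\le C\varepsilon_n.$$

**Part (b).** If $\kappa=0$, then $\hat\Psi_0$ is unbiased. By (2), its variance is at most $C(\Psi/n+D/n^2)$. Apply Chebyshev's inequality with a threshold proportional to $\sqrt D/n$.

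**Part (c).** Let $\omega=(x^2-1)/2$ and $\Omega=\mathbb E[\omega\phi\phi^\top]$. The matrix $\Omega$ is block diagonal, with blocks indexed by the Hermite polynomials in $z$.

The blocks of degree three in $z$ equal $(0)$. Those of degree two equal $\operatorname{diag}(0,1)$. Both agree with $P$, so $J=P-\Omega$ has bounded norm and rank $O(d)$. We have
$$\Psi=(\beta_1-\beta_0)^\top J(\beta_1-\beta_0)+\mathbb E[\omega\tau^2].$$
Run Algorithm 1 with $k=1$ and $J$ in place of $P$. By the argument above, it estimates the first term with error $C(\kappa^2+d^{3/2}/n)$.

For the second term, put
$$\bar\mu=\mathbb E[Y\mid X]=\tfrac12(\mu_0+\mu_1)+(\pi-\tfrac12)\tau.$$
Since $\mathbb E\omega=0$, the identity in Remark 3.5 gives
$$4\mathbb E[\omega Y^2]-4\mathbb E[\omega\bar\mu^2]=\mathbb E[\omega\tau^2]+O(\kappa^2).$$

Let $\Pi$ project onto the span of the cubic polynomials and their products with $\omega$. This space has dimension $O(d^3)$. Both $(I-\Pi)\bar\mu$ and $(I-\Pi)(\omega\bar\mu)$ have norm $O(\kappa)$, so
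$$\mathbb E[\omega\bar\mu^2]=\langle\Pi(\omega\bar\mu),\Pi\bar\mu\rangle+O(\kappa^2).$$

Estimate $\mathbb E[\omega Y^2]$ by its sample mean. For an orthonormal basis $\phi^+$ of the enlarged space, estimate the inner product using independent sample means of $\omega Y\phi^+$ and $Y\phi^+$. By (F1) and (2), the variance is $O(1/n+d^3/n^2)$. ∎

### A.3. Random polynomials and Gaussian tilts

For $1\le r\le q$, take $r$ disjoint blocks $z_{(1)},\dots,z_{(r)}$ of $z$, each of size $w=\lfloor(d-1)/r\rfloor$. Put
$$\psi(z)=w^{-r/2}\,z_{(1)}\otimes\cdots\otimes z_{(r)}.$$
A *field of degree $r$* is the random polynomial $G=\xi^\top\psi$, where $\xi$ is standard Gaussian. Its squared norm is $1+O_P(d^{-r/2})$. Two independent fields of degree $r$ have inner product $O_P(d^{-r/2})$.

Define
$$K_{ii'}=\psi(z_i)^\top\psi(z_{i'}),\qquad \delta_r=L^{q+1}\sqrt{n/d^r},\qquad s_r(z)=|\psi(z)|^2-\delta_r.$$

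**Lemma A.1.** Suppose $\delta_r\le1/4$. With probability $1-o(1)$, the covariates satisfy $|x_i|\le L$ and $s_r(z_i)\in[1/2,2]$ for all $i$, and, conditionally on them,
$$(G(z_i))_i\overset d=H+\zeta.$$
Here $H$ and $\zeta$ are independent centered Gaussian vectors. The $\zeta_i$ are independent with variances $s_r(z_i)$, and $0\prec\operatorname{Cov}(H)\preceq2\delta_rI$.

*Proof.* The bounds on $x_i$ and $s_r(z_i)$ follow from Gaussian and chi-square tails. Let $K^\circ$ be $K$ with its diagonal removed. It suffices to show that $\|K^\circ\|\le\delta_r/2$ with probability $1-o(1)$, since we can then take $\operatorname{Cov}(H)=K^\circ+\delta_rI$. We use decoupling, as in Vershynin (2012).

We have $\mathbb E\psi\psi^\top=w^{-r}I$, and $\mathbb EK_{ii'}^2=w^{-r}$ for $i\ne i'$. Applying (F1) with moment order $L$ gives
$$\mathbb E\max_iK_{ii}\le CL^r,\qquad \mathbb E\max_{i\ne i'}K_{ii'}^2\le CL^{2r}w^{-r}.$$
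Then (F2) gives $\mathbb E\|K\|\le CL^{r+1}$.

Fix a set $S$ of indices and condition on the covariates outside $S$. The rows of $K_{S,S^c}$ are independent, with second moment matrix $w^{-r}K_{S^c,S^c}$. A second application of (F2) gives
$$\mathbb E\|K_{S,S^c}\|^2\le CL^{2r+1}n/d^r.$$
For uniformly random $S$, the matrix $K^\circ$ is twice the expectation of the part of $K$ supported on $(S\times S^c)\cup(S^c\times S)$. Hence $\mathbb E\|K^\circ\|=o(\delta_r)$. ∎

**Lemma A.2.** In a fixed dimension, let $S$ be diagonal with entries in $[1/2,2]$. Let $B$ be symmetric, and suppose $\epsilon_0:=|v|+\|B\|\le L^{-3}$. Define
$$\Lambda(g)=\gamma_{S+SBS}(g-Sv)/\gamma_S(g).$$
Then
$$\Lambda(g)\gamma_S(g-h)=e^{v^\top h+h^\top Bh/2}\,\gamma_{S+SBS}(g-h-Sv-SBh).\tag{3}$$
If $\|g\|_\infty\le2L$, then $|\Lambda(g)-1|\le C\epsilon_0L^2$. If $\|h\|_\infty\le L$, the integral of $(1+|g|^2+\Lambda(g))\gamma_S(g-h)$ over $\|g\|_\infty>2L$ is negligible.

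*Proof.* Completing the square gives (3). The second claim follows from $|\log\Lambda(g)|\le C\epsilon_0(1+|g|^2)$. In (3), the prefactor is bounded, the mean is $h+o(1)$, and the covariance is bounded. Gaussian tails give the last claim. ∎

In both constructions below, we specify a function $\pi^\circ$ and obtain $\pi$ by clipping it to $[\hat\pi-\kappa,\hat\pi+\kappa]$. At covariates violating the pointwise bounds of Lemma A.1, we set $\pi=\hat\pi$.

Once the fields are drawn, $\pi$ is a deterministic function of $X$, so treatment is unconfounded given $X$. The covariate law is the same under all hypotheses. We condition throughout on covariates satisfying Lemma A.1. Given the vectors $H$, the subjects are independent.

### A.4. Proof of Proposition 3.2

**Step 1: Known propensity score.** Take $\pi=\hat\pi$, $\mu_0=0$ and $\mu_1=bx$. The sample divergence between $b$ and $b'$ is at most $n(b-b')^2/2$. Comparing $1$ with $1+c/\sqrt n$ gives the estimation bound $c/\sqrt n$. Comparing $0$ with $c/\sqrt n$ gives the testing bound $c/n$.

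For $q\ge2$, take a field $G$ of degree $q-1$ and compare
$$\mu_1=\mu_0=\lambda xG\qquad\text{with}\qquad\mu_1=-\mu_0=\lambda xG.$$
The indices are $0$ and $4\lambda^2(1+o_P(1))$.

Given covariates and treatments, the outcome vectors are centered Gaussian. Their covariances $\Sigma_0,\Sigma_1\succeq I$ differ only by signs off the diagonal. The expected divergence is at most
$$\tfrac12\mathbb E\|\Sigma_0-\Sigma_1\|_F^2\le C\lambda^4n^2/d^{q-1}.$$
Take $\lambda^2=c\min(1,d^{(q-1)/2}/n)$ and apply (F5).

It remains to prove the bounds involving $\ell_m$. Write $\delta=\delta_q$. If $\delta>1/4$, then $\ell_m\le C/\sqrt n$, and Step 1 suffices. We therefore assume $\delta\le1/4$ and $\kappa>0$.

**Step 2: A chain of confounders.** Let $T$ be the adjacency matrix of the path on $\{1,\dots,m\}$. Set
$$\eta=L^{-5}\min\{\kappa,\ n^{-1/(2m)}\delta^{-1}\},\qquad M=I+\eta T,\qquad\theta=M^{-1}e_m.$$
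The cofactor formula gives
$$\Delta:=-\eta\theta_1=(-\eta)^m/\det M,\qquad |\Delta|\ge\eta^m\ge\ell_m.$$

Draw independent fields $G=(G_1,\dots,G_m)$ of degree $q$. For a sign $\sigma$, put
$$\mu_1=\theta^\top G+\sigma\Delta x,\qquad\mu_0=-bx.$$
Then $\Psi=(b+\sigma\Delta)^2$. With $b=1$, the two indices differ by $4|\Delta|$. With $b=\Delta$, they are $0$ and $4\Delta^2$. The norm constraints hold with probability $1-o(1)$.

Write $s=s_q(z)$ and $h_0=\sigma x$. Set $\pi^\circ=\hat\pi\Lambda(G(z))$, using Lemma A.2 with
$$S=sI,\qquad B=\eta T/s,\qquad v=\eta h_0e_1/s.$$
No clipping occurs when $\|G(z)\|_\infty\le2L$.

Decompose the fields as in Lemma A.1, obtaining independent vectors $H^1,\dots,H^m\in\mathbb R^n$. Condition each on the cube $[-L,L]^n$. This conditioning and the removal of clipping change the sample law negligibly. The conditioned vectors remain independent and symmetric, and $\mathbb E(H_i^l)^2\le4\delta$.

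Consider a subject with values $h=(h_1,\dots,h_m)$. By (3),
$$\mathbb P(A=1\mid h)=\hat\pi\prod_{l=1}^m\exp(\eta h_{l-1}h_l/s).$$
Given $A=1$, the field values have law $N(Mh+\eta h_0e_1,sM)$. The term $\sigma\Delta x$ cancels the contribution of $\eta h_0e_1$ to the outcome mean. Therefore
$$Y\mid A=1,h\sim N(h_m,1+s\theta_m),\qquad Y\mid A=0,h\sim N(-bx,1).$$

**Step 3: A more informative experiment.** Put $H^0=(\sigma x_i)_i$ and $c_m=(3/4)^{1/m}$. Reveal the conditionally independent variables
$$B_i^l\sim\mathrm{Bernoulli}\big(c_m e^{\eta H_i^{l-1}H_i^l/s_i}\big),\qquad Y_i^*\sim N(H_i^m,1+s_i\theta_m).$$
The Bernoulli probabilities equal $c_m+o(1)$.

These variables generate the sample without knowledge of $\sigma$. Let $A_i$ be the product of all the $B_i^l$ and an independent $\mathrm{Bernoulli}(4\hat\pi(X_i)/3)$ variable. Use $Y_i^*$ if $A_i=1$, and an independent $N(-bx_i,1)$ variable otherwise. It is thus enough to compare the laws of $(B^{1:m},Y^*)$.

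**Step 4: Contraction along the chain.** Changing the signs of $H^1,\dots,H^l$ shows that the law of $B^{1:l}$ does not depend on $\sigma$. Let $\nu_l^\sigma$ be the posterior law of $H^l$ given $B^{1:l}$. Define
$$I_l=\mathrm{KL}\big(\mathcal L_+(B^{1:l},H^l)\,\|\,\mathcal L_-(B^{1:l},H^l)\big)=\mathbb E\,\mathrm{KL}(\nu_l^+\|\nu_l^-).$$

On its convex support, the negative log prior of $H^{1:l}$ has Hessian at least $(2\delta)^{-1}I$. Each coordinate enters at most two Bernoulli likelihoods. Their total log-likelihood therefore has Hessian norm at most $C(\eta+\eta^2L^2)=o(1)$. By (F3),
$$\mathbb E\,\mathcal W_2^2(\nu_l^+,\nu_l^-)\le8\delta I_l.\tag{4}$$

The divergence between $\mathrm{Bernoulli}(c_me^u)$ and $\mathrm{Bernoulli}(c_me^{u'})$ is at most $C(u-u')^2$ in the relevant range. Hence $I_1\le CL^2n\eta^2\delta$.

For the next link, condition on $B^{1:l}$ and $H^{l+1}$, whose joint law does not depend on $\sigma$. Couple $\nu_l^+$ and $\nu_l^-$ optimally. This coupling is independent of $H^{l+1}$. Joint convexity of divergence and (4) give
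$$I_{l+1}\le C\eta^2\delta\,\mathbb E\,\mathcal W_2^2(\nu_l^+,\nu_l^-)\le C\eta^2\delta^2I_l.$$

Finally, the noise in $Y^*$ has variance at least one. The same coupling argument bounds the divergence between the laws of $(B^{1:m},Y^*)$ by
$$4\delta I_m\le CL^2n(\eta\delta)^{2m}=o(1).$$
Pinsker's inequality and (F5) complete the proof. ∎

### A.5. Proof of Proposition 3.3

Set
$$\eta=L^{-(2q+51)}\min\{\kappa,\sqrt{d^{2q-1}/n^3}\},\qquad\delta=\delta_q,\qquad\delta'=\delta_{q-1}.$$
If $\eta\le Ld^{-(q-1)/2}$, then $\eta\le\min(1,\varepsilon_n)$, and Proposition 3.2 suffices. Assume otherwise. Note that $\delta\le\delta'\le L^{q+1}d^{-\epsilon/2}$.

**Step 1: Confounding both arms.** Draw independent fields $G_0,G_1$ of degree $q$ and $G'_0,G'_1$ of degree $q-1$. For $t=\sigma\eta$, put $r_1=t/p$, $r_0=-t/(1-p)$ and
$$\mu_1=G_1+x(G'_1+r_1G'_0),\qquad\mu_0=G_0+x(G'_0+r_0G'_1).$$
The norm constraints hold with probability $1-o(1)$, and
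$$\Psi=(1-r_0)^2+(1-r_1)^2+O_P(d^{-(q-1)/2}).$$
Since $r_0+r_1=t(1-2p)/\{p(1-p)\}$, the two signs give indices at least $c\eta$ apart with probability $1-o(1)$. This is the only use of $p\ne1/2$.

Write $s=s_q(z)$, $s'=s_{q-1}(z)$ and $h=(h_0,h_1,h'_0,h'_1)$. Apply Lemma A.2 with $S=\operatorname{diag}(s,s,s',s')$ and $v=0$. Let $\Lambda_1$ and $\Lambda_0$ be the tilts for which $h^\top Bh/2$ equals $-r_1xh_1h'_0/s$ and $-r_0xh_0h'_1/s$, respectively. Evaluate them at the field values and set
$$\pi^\circ=p\Lambda_1+(1-p)(1-\Lambda_0)+tx^2s's^{-2}G_0G_1.$$
When all field values are at most $2L$ in absolute value, $|\pi^\circ-p|\le C\eta L^4<\kappa$. Clipping therefore has a negligible effect.

Let $f_t(a,y\mid h)$ be the unclipped, possibly signed, density of $(A,Y)$ given $h$. Put
$$\begin{aligned}\mu&=h_1+xh'_1+r_1xh'_0,&v&=1+s+x^2s'(1+r_1^2),\\ \tilde\mu&=(1-r_1^2x^2s'/s)h_1+xh'_1,&\tilde v&=v-2r_1^2x^2s'.\end{aligned}$$
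By (3),
$$\begin{aligned}f_t(1,y\mid h)={}&p\,e^{-r_1xh_1h'_0/s}\gamma_{\tilde v}(y-\tilde\mu)\\&+(1-p)\Big[\gamma_v(y-\mu)-e^{-r_0xh_0h'_1/s}\gamma_v\big(y-\mu+r_0x^2s'h_0/s\big)\Big]\\&+tx^2s's^{-2}h_0\big[h_1+s(y-\mu)/v\big]\gamma_v(y-\mu).\end{aligned}\tag{5}$$
The control density follows by exchanging the arm labels and replacing $(p,t)$ by $(1-p,-t)$.

**Step 2: Cancellation of low-order terms.** Let
$$\mathcal U=\{h_0h_1,\ h_0h'_0,\ h_0h'_1,\ h_1h'_0,\ h_1h'_1,\ h_0^3,\ h_1^3\}.$$
We claim that every monomial in the Taylor series of $f_t-f_{-t}$ in $h$ is divisible by a member of $\mathcal U$.

In (5), changing the sign of $t$ is equivalent to changing the signs of $(h_0,h'_0)$. The difference therefore contains only monomials of odd total degree in these two variables. Those not divisible by a member of $\mathcal U$ are $h_0$ itself and the monomials $(h'_0)^{2i+1}(h'_1)^{i'}$.

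The latter are absent, because at $h_0=h_1=0$ the density is $p\gamma_{\tilde v}(y-xh'_1)$. The coefficient of $h_0$ is
$$\{(1-p)r_0+t\}\,\frac{x^2s'}s\,\frac yv\,\gamma_v(y)=0.$$
The control arm is symmetric, which proves the claim.

Now restrict $o=(a,y)$ to $\mathcal O=\{|y|\le L^2\}$, and define
$$\tilde f_t=f_t\Big/\int_{\mathcal O}f_t.$$
For $\|h\|_\infty\le L\sqrt{\delta'}$, this changes the density negligibly in $L^1$. The power series with the divisibility property form an ideal. Since integration in $o$ preserves this ideal, $\tilde f_t-\tilde f_{-t}$ also has the property.

**Step 3: Simulating the sample.** Write $f_*=f_0(\cdot\mid0)$. Allow $t$ and $h$ to be complex, with $|t|,\|h\|_\infty\le L^{-6}$. In (5), the means are then $O(L^{-5})$, and the variances differ from their values at $t=0$ by $O(L^{-10})$. Thus $\tilde f_t$ is analytic, and $\tilde f_t/f_*=1+o(1)$ uniformly on $\mathcal O$.

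Expand
$$\tilde f_{\sigma\eta}(o\mid h)=\sum_\nu\{c_\nu(o)+\sigma d_\nu(o)\}h^\nu.$$
Cauchy's estimates, together with the Schwarz lemma in $t$, give
$$c_0\ge f_*/2,\qquad|c_\nu|\le2L^{6|\nu|}f_*,\qquad|d_\nu|\le2\eta L^{6|\nu|+6}f_*.\tag{6}$$
The coefficient $c_0$ integrates to one, and every other coefficient integrates to zero. Whenever $d_\nu\ne0$, choose $u_\nu\in\mathcal U$ dividing $h^\nu$, and write $h^\nu=u_\nu(h)h^{\nu^-}$.

Put $\lambda=L^{-8}$. For each subject, reveal
$$W=h/\lambda+N(0,I_4),\qquad V_u=\sigma\eta\,u(h)/\lambda^4+N(0,1)\quad(u\in\mathcal U),$$
with independent noises. Let $\mathrm{He}_\nu$ be the monic Hermite polynomial, so that $\mathbb E[\mathrm{He}_\nu(W)\mid h]=(h/\lambda)^\nu$. For a fixed integer $k$, define
$$Q(o\mid W,V)=\sum_{|\nu|\le k}\Big[c_\nu\lambda^{|\nu|}\mathrm{He}_\nu(W)+\frac{d_\nu}\eta\,\lambda^{4+|\nu^-|}V_{u_\nu}\mathrm{He}_{\nu^-}(W)\Big].$$
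This kernel does not depend on $\sigma$ and integrates to one. Its expectation given $h$ is the degree-$k$ Taylor polynomial of $\tilde f_{\sigma\eta}$.

Suppose all coordinates of $W,V$ are at most $L$ in absolute value. Since $|\nu^-|\ge|\nu|-3$, the bounds (6) give $|Q-c_0|\le Cf_*/L$. So $Q$ is a probability density. Sample from it on this event, and output a fixed value otherwise.

For $\|h\|_\infty\le L\sqrt{\delta'}$, the exceptional event contributes negligibly, by Gaussian tails and (6). The Taylor remainder has $L^1$ norm at most $C(L^7\sqrt{\delta'})^{k+1}$. This is $o(1/n)$ for a large enough fixed $k$. The stated bound on $h$ holds for all subjects except with negligible probability.

Thus $(W,V)$ generates the whole sample up to total variation $o(1)$, without knowledge of $\sigma$.

**Step 4: The revealed variables do not identify the sign.** Index the four vectors $H^l$ by $l$, and let $\delta^{(l)}\in\{\delta,\delta'\}$ be their scales. In the definition of $V$, clip $H_i^l$ at $\pm L\sqrt{\delta^{(l)}}$. This has a negligible effect.

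Let $U$ collect the monomials in $\mathcal U$, evaluated at these clipped values for all subjects. Then
$$V=\sigma\eta'U+N(0,I),\qquad\eta'=\eta L^{32}\le1.$$

Given $W$, the four vectors $H^l$ are independent and Gaussian, with covariances at most $2\delta^{(l)}I$. If $C_l=\operatorname{Cov}(H^l)$, the posterior mean $\bar m^l$ has covariance $C_l(C_l+\lambda^2I)^{-1}C_l$. Consequently,
$$\mathbb E(\bar m_i^l)^2\le4(\delta^{(l)})^2/\lambda^2.$$

An odd $\ell$-Lipschitz function $F$ satisfies $|\mathbb E[F(H_i^l)\mid W]|\le\ell|\bar m_i^l|$. Apply this to the clipping map, with $\ell=1$. For the two fields of degree $q$, also apply it to the cube of that map, with $\ell=3L^2\delta$. Independence between fields gives
$$\mathbb E\big|\mathbb E[U\mid W]\big|^2\le C\lambda^{-4}n\delta^2\delta'^2.\tag{7}$$

Let $\tilde U$ be an independent copy of $U$ given $W$. The Gaussian mixture identity is
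$$1+\chi^2\big(\mathcal L_\sigma(V\mid W)\,\|\,N(0,I)\big)=\mathbb E\big[e^{\eta'^2\langle U,\tilde U\rangle}\mid W\big].$$
Every clipped monomial satisfies $|u|\le L^3\sqrt{\delta\delta'}$ and $\sqrt{\delta^{(l)}}\,|\partial_lu|\le3L^2\sqrt{\delta\delta'}$. As a function of standardized posterior Gaussian variables, $\langle U,\tilde U\rangle$ therefore has squared Lipschitz constant at most $CL^{10}n\delta^2\delta'^2$.

By (F4) and (7),
$$\mathbb E\log(1+\chi^2)\le CL^{96}\eta^2n\delta^2\delta'^2=CL^{100+4q}\eta^2\frac{n^3}{d^{2q-1}}=o(1).$$
The law of $W$ does not depend on $\sigma$. Both laws of $(W,V)$ are thus within total variation $o(1)$ of $\mathcal L(W)\otimes N(0,I)$. Step 3 and (F5) finish the proof. ∎

### A.6. Proof of Theorem 3.4

**Part (i).** We have $\rho_m=d^{-a_m+o(1)}$ and $\varepsilon_n=d^{-a'_0+o(1)}$. Proposition 3.2 gives the lower bound.

For the upper bound, first let $\alpha<q$. If $a'_0\le0$, use a constant estimate. Otherwise, let $k$ be the largest integer with $k\beta\le a'_k$. Proposition 3.1(a) gives the exponent
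$$\min\{a'_k,(k+1)\beta\}.$$
These two numbers are the terms $m=k$ and $m=k+1$ in the definition of $E^-$. Their minimum is therefore at least $E^-$.

If $\alpha\ge q$, then $E^-=E^+=\alpha/2$. For $\beta>0$, take a fixed $k$ with $(k+1)\beta\ge\alpha/2$. For $\beta=0$ and $\alpha>q$, take $k=\lceil\log_2n\rceil$.

It remains to compare the exponents when $\alpha<q$.

- If $\alpha\ge q-1$, then $a'_m=a_m$, so they agree.
- If $\beta\ge a_1=\alpha-q/2$, both equal $\min\{(a'_0)_+,\beta\}$.
- If $\beta=0$, both are zero.

For $q\le2$, the first two cases cover every $\alpha$.

**Part (ii).** For $q=3$, only the region $3/2<\alpha<2$, $0<\beta<\alpha-3/2$ remains. There $a_2<0$, so
$$E^+=\min\{\alpha-3/2,\ 2\beta\},\qquad E^-=\min\big\{\max\{\beta,(3\alpha-5)/2\},\ 2\beta\big\}.$$

If $p=1/2$, Proposition 3.1(c) attains $E^+$, matching the lower bound in part (i).

If $p\ne1/2$, Proposition 3.3 shows that the exponent is at most $\max\{\beta,(3\alpha-5)/2\}$. Proposition 3.2 with $m=2$ shows that it is at most $2\beta$. Together they match the upper bound in part (i). ∎
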